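# Depth Removes Harmful Overfitting in ReLU Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU convolutional network trained by gradient descent on signal and noise patches overfits benignly when $n\|\mu\|^4\gtrsim\sigma_p^4d$, and harmfully below this threshold (Kou et al., 2023). We show that depth moves the threshold. We insert $L$ ordinary random ReLU layers between the filters and the output, and train the filters as before. With a suitable small initialization, the network fits every noisy label and approaches the Bayes risk once $nL\|\mu\|^4\gg\sigma_p^4d\log^4L$. For any smaller initialization, a larger depth has the same effect. Polynomial depth therefore removes the harmful phase, at any fixed label noise rate below $1/2$ and far from the lazy regime. We also exhibit distributions on which the deep network overfits benignly while every bias-free two-layer ReLU CNN, whatever its width and weights, has constant excess risk.

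## 1 Introduction

Benign overfitting is the ability of a model to fit noisy labels and still predict well (Bartlett et al., 2020). It was first observed in deep networks, but its theory beyond the kernel regime has mostly concerned networks with one hidden layer (Frei et al., 2022; Cao et al., 2022).

For ReLU convolutional neural networks (CNNs), Kou et al. (2023) located the boundary between benign and harmful overfitting at $n\|\mu\|^4\asymp\sigma_p^4d$. Here $n$ is the sample size, $d$ the patch dimension, $\mu$ the signal and $\sigma_p$ the noise level. Training the second layer does not improve this boundary (Shang et al., 2024). It is also the statistical limit for a learner that sees only the sum of the patches, which is a Gaussian mixture (Giraud and Verzelen, 2019). In deep *linear* networks, depth does not help to hide the noise (Chatterji and Long, 2023).

These facts suggest that the extension to deep ReLU networks, which Kou et al. left open, would produce the same boundary again. We ask:

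> *Can depth turn harmful overfitting into benign overfitting?*

We prove that it can. In our sufficient condition, the depth multiplies the sample size.

### 1.1 Problem Setup

We keep the distribution of Kou et al. (2023) unchanged.

**Definition 1.1.** Fix $\mu\in\mathbb R^d\setminus\{0\}$ and $p<1/2$. A sample $(x,y)\sim\mathcal D$ is produced in three independent steps.

1. Draw $\hat y$ uniformly from $\{\pm1\}$.
2. Set $y=-\hat y$ with probability $p$, and $y=\hat y$ otherwise.
3. Draw $\xi\sim N(0,\sigma_p^2I_d)$, and let the patches $x^{(1)},x^{(2)}$ be $\hat y\mu$ and $\xi$ in random order.

Given $n$ independent samples and a network $f(W,\cdot)$, the training loss and the test error are

$$\mathcal L_S(W)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(W,x_i)}\big),\qquad \mathcal L^{0-1}_{\mathcal D}(W)=\mathbb P\big(yf(W,x)\le0\big).$$

The Bayes risk is $p$.

### 1.2 Main Contributions

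**Theorem 1.2 (Informal).** *Train the filters of a sufficiently wide ReLU CNN with $L$ additional random layers by gradient descent. Under regularity conditions, the following hold with high probability.*

1. *The network fits all training labels, including the flipped ones.*
2. *For a suitable small initialization, its test error is at most*
$$p+4\exp\Big(-\tilde\Omega\Big(\min\Big\{\frac{nL\|\mu\|^4}{\sigma_p^4d},\frac dn\Big\}\Big)\Big).$$
3. *For any smaller initialization, its test error is close to $p$ once $L$ exceeds an explicit polynomial in $\sigma_p^4d/(n\|\mu\|^4)$ and the inverse initialization scale.*

The theorem has three consequences.

- **The harmful phase disappears.** For training to zero classification error, our conditions on the data are those of Kou et al. up to logarithmic factors, and $p$ may be any constant below $1/2$. Depth $\tilde O(1+\sigma_p^4d/(n\|\mu\|^4))$ suffices throughout this range.
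- **Training is not lazy.** The activations on training patches grow by a factor of $\tilde\Omega(\sqrt{d/n})$ at the initialization scale that gives this depth.
- **There is a depth separation.** For weak signals, the deep network attains a test error that no two-layer network of the same type can attain with any weights.

## 2 Related Work

**Benign overfitting of shallow networks.** Frei et al. (2022) treated smoothed leaky ReLU networks on mixture data, and Karhadkar et al. (2024) reached dimension linear in $n$ for leaky ReLU networks. On patch data, Cao et al. (2022), Kou et al. (2023), Meng et al. (2024) and Shang et al. (2024) proved phase transitions for two-layer CNNs. Chen et al. (2023) went below the threshold of Kou et al. by changing the optimizer to sharpness-aware minimization. We keep the optimizer and change the depth.

**Benign overfitting of deep networks.** Zhu et al. (2023) analyzed deep ReLU networks under lazy training. Agarwal et al. (2021) obtained benign overfitting with growing depth when only the top linear layer is trained, which is a kernel method. Chatterji and Long (2023) showed that deep linear interpolators have the same conditional variance as the minimum-norm interpolator. Tikhomirov (2026) trains all hidden layers of a fixed-depth leaky ReLU network on a Gaussian mixture, with fresh samples at each step, so interpolation does not arise. To our knowledge, no earlier work shows that depth lowers the benign overfitting threshold under non-lazy training.

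**Random deep networks.** We use the correlation map of Cho and Saul (2009), whose decay with depth is well known (Hayou et al., 2019). Our uniform estimates are versions of the weight distribution conditions of Hand and Voroninski (2018) and Cocola (2022). Local stability of the input gradient appears in Bartlett, Bubeck and Cherapanamjeri (2021). The mechanism we find is related to shattered gradients (Balduzzi et al., 2017), and to the view of an interpolator as a simple function plus spikes (Bartlett, Montanari and Rakhlin, 2021).

## 3 Preliminaries

**Notation.** We write $\sigma(z)=\max\{z,0\}$, applied coordinatewise, and $D(z)=\operatorname{diag}(\mathbf 1\{z_k>0\})$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\Phi$ is the standard normal distribution function. A tilde on asymptotic notation hides logarithms. Fix $p_0<1/2$. The letters $c,C$ denote positive constants that depend only on $p_0$ and may change between occurrences.

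**Deep CNNs.** Let $V_1\in\mathbb R^{M\times m}$ and $V_2,\dots,V_L\in\mathbb R^{M\times M}$ have independent $N(0,2/M)$ entries, and let $a\sim N(0,I_M)$ be independent of them. Put $H_0(h)=h$, $H_l(h)=\sigma(V_lH_{l-1}(h))$ and $H=H_L$. For filters $W\in\mathbb R^{m\times d}$, define

$$\psi(z)=\frac L{\sqrt m}\langle a,H(\sigma(z))\rangle,\qquad f(W,x)=\frac1{\sqrt m}\big[\psi(Wx^{(1)})+\psi(Wx^{(2)})\big].$$

This is a convolutional layer followed by $L$ layers of $1\times1$ convolutions and global pooling. We call $\psi$ the *head*. The factor $L$ only sets the units, since it can be absorbed into the initialization scale and the step size. The network of Kou et al. corresponds to the head $m^{-1/2}\sum_k\pm\sigma(z_k)$, up to a constant factor.

**Training algorithm.** As in Kou et al., the filters are trained and the head is fixed. The entries of $W^{(0)}$ are independent $N(0,\sigma_0^2)$, and

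$$W^{(k+1)}=W^{(k)}-\eta\nabla\mathcal L_S(W^{(k)}).$$

Where $\psi$ is not differentiable, $\nabla\psi$ means a fixed measurable selection from the Clarke subdifferential $\partial\psi$. For a horizon $T>0$, let $\widehat W$ be the iterate after $\lceil Tmn/(\eta\sigma_p^2d)\rceil$ steps.

## 4 Main Results

For $\delta\in(0,1/2)$, define

$$B=\log(1+T),\qquad s=\sigma_0\sigma_p\sqrt d,\qquad \lambda=\frac{\sigma_0\sigma_pd}{B\sqrt{n\log L}},\qquad \iota=\log\frac{nL(1+T/s)}\delta .$$

Here $s$ is the size of an initial preactivation on a noise patch. Up to logarithms, $\lambda$ compares the norm of the initial filters with the norm of the trained filters on the span of the data. The initialization of Kou et al. corresponds to $\lambda=\tilde O(1)$.

**Condition 4.1.** The following hold for a sufficiently large constant $C_0$, with $\Gamma=\Lambda^2\iota^2$.

1. One of two regimes applies:
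   - **(A)** $p\le p_0$ and $T\le1/(C_0\log L)$. Set $\Lambda=1$.
   - **(B)** $p\le1/(C_0L^2\log L)$ and $T$ is arbitrary. Set $\Lambda=L^2\log L$.
2. $d\ge C_0\Gamma^2\max\{n^2,\ n\sigma_p^{-2}\|\mu\|^2\}$ and $n\ge C_0\Lambda\log(1/\delta)$.
3. $\|\mu\|\ge C_0\Gamma\sigma_p\min\{1,\ nT/(s\sqrt d)\}$.
4. $0<s\le\min\{B,\ 1/(C_0\log L)\}$.
5. $L\ge C_0$, $m\ge C_0L^4d$ and $M\ge m^{C_0}$.

Regime (A) trains until all labels are fitted. In this regime the depth enters items 1–4 only through $\log L$. Regime (B) trains until the loss is arbitrarily small, at the price of polynomial factors in $L$. These factors are constants at any fixed depth.

**Theorem 4.2.** *There are constants $C_1,C_2$ such that, under Condition 4.1, there is $\eta_0>0$ with the following property. For each $\eta\le\eta_0$, with probability at least $1-\delta$:*

1. *$y_if(\widehat W,x_i)\ge cB/\log L$ for all $i$. In regime (B), also $\mathcal L_S(\widehat W)\le C/(1+T)$.*
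2. *If $\lambda\ge1$ and $nL\|\mu\|^4\ge C_1\lambda^2\sigma_p^4d\log^4L$, then*
$$\mathcal L^{0-1}_{\mathcal D}(\widehat W)\le p+4\exp(-\lambda^2/C_2).$$
3. *If $\max\{1,\lambda\}\le\chi\le\sqrt d$ and $n\sqrt{\lambda L}\,\|\mu\|^4\ge C_1\chi^{5/2}\sigma_p^4d\log^4L$, then*
$$\mathcal L^{0-1}_{\mathcal D}(\widehat W)\le p+4\exp(-\chi^2/C_2).$$
4. *For all $i$,*
$$\frac{\|\sigma(\widehat W\xi_i)\|}{\|\sigma(W^{(0)}\xi_i)\|}\ge\frac{c\sqrt{d/n}}{\lambda\log^{3/2}L}.$$

**Remark 4.3.** Taking the largest admissible $\lambda$ in part 2 gives the bound in Theorem 1.2. Part 3 allows $\lambda$ to be arbitrarily small. In regime (B), loss $\epsilon$ is reached in $O(\eta^{-1}\epsilon^{-1}mn\sigma_p^{-2}d^{-1})$ iterations. The number $\eta_0$ depends on the parameters of the problem. It comes from a compactness argument and is not explicit.

**Comparison with prior works.** Under their Condition 4.1, Kou et al. prove that the trained two-layer CNN has test error at least $p+0.1$ when $n\|\mu\|^4/(\sigma_p^4d)$ is below an absolute constant. Fix any such positive value of this ratio and any $\epsilon>0$. Take $d=n^3$ and $\sigma_0=c\sqrt n/(\sigma_pd)$, which their theorem allows. For a large constant depth, a small constant $p>0$ and large $n$, parts 1 and 3 give training loss at most $\epsilon$ and test error at most $p+\epsilon$. On the same data, the shallow network overfits harmfully and the deep one benignly.

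For weak signals, the gap does not depend on how the shallow network is trained.

**Proposition 4.4.** *Let $\varphi(u)=\sum_k a_k\sigma(\langle w_k,u\rangle)$ have any width and any weights. The test error of $\varphi(x^{(1)})+\varphi(x^{(2)})$ is at least $p+\frac12(1-2p)\Phi(-\|\mu\|/\sigma_p)$.*

**Corollary 4.5.** *Let $\|\mu\|=\sigma_p$, $p=0.1$ and $d=n^3$, with $n$ large. Every network in Proposition 4.4 has test error at least $0.16$. With $L=n^4$, polynomial widths and suitable $\sigma_0,T,\eta$, gradient descent on the deep CNN attains zero training error and test error at most $0.1+e^{-n}$, with probability at least $1-1/n$.*

## 5 Overview of Proof Techniques

From now on, replace $x$ by $x/\sigma_p$ and $W$ by $\sigma_pW/\sqrt m$. Then $\sigma_p=1$, $f=\psi(Wx^{(1)})+\psi(Wx^{(2)})$, and the initial matrix $W(0)$ has $N(0,s^2/(md))$ entries. Put

$$u_i=y_if(W,x_i),\qquad g_i=\frac1{1+e^{u_i}},\qquad \alpha_\pm=\frac1n\sum_{i:\hat y_i=\pm1}y_i\hat y_ig_i,\qquad\gamma=\frac{n\|\mu\|^2}d .$$

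Gradient descent is the Euler scheme on $[0,T]$ for

$$\dot W=\frac1d\Big(\sum_ig_iy_iv_i\xi_i^\top+n(\alpha_+v_++\alpha_-v_-)\mu^\top\Big),\quad v_i\in\partial\psi(W\xi_i),\quad v_\pm\in\partial\psi(\pm W\mu).\tag{1}$$

Let $P$ be the orthogonal projection onto the span of $\mu,\xi_1,\dots,\xi_n$, and let $P^\perp=I-P$.

### 5.1 Key Technique 1: Narrow Peaks of a Deep Random Head

The odd part of a two-layer head is linear, so Gaussian smoothing leaves it unchanged. A deep head behaves differently. It rises to constant height within distance $1/L$ of a random unit vector, but after smoothing it is uniformly small.

**Proposition 5.1.** *There are a constant $b\in(0,1/8]$ and a number $K=C\sqrt{\log L}$ such that the following hold with probability at least $1-\delta/4$.*

1. *The head $\psi$ is $KL$-Lipschitz, and $|\psi(z)|\le K\|\sigma(z)\|$ for all $z$.*
2. *Let $z_0$ be any of $W(0)\xi_i$ and $\pm W(0)\mu$, and let $R_0=\|\sigma(z_0)\|$. Then $|\psi(z_0)|\le b^2R_0/4$. Moreover, $\|D(z)v\|\ge bL$ whenever $\|\sigma(z)-\sigma(z_0)\|\le bR_0/L$ and $v\in\partial\psi(z)$.*
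3. *Let $\bar\psi(z,\rho)=\mathbb E_G\psi(z+\rho G)$ with $G\sim N(0,I_m/m)$. For all $z$ and all $\rho>0$,*
$$|\bar\psi(z,\rho)|\le CK\frac{(\|z\|+\rho)^{5/4}}{(L\rho)^{1/4}},\qquad\text{and}\qquad|\bar\psi(z,\rho)|\le\frac{CK\rho}{\sqrt L}\ \text{ if }\|z\|\le\rho .$$

### 5.2 Key Technique 2: Ascent without Activation Patterns

The two-layer analysis tracks which neurons stay active. We have no such control of the upper layers. We instead treat each of the $n+2$ distinct patches as a point that climbs the head while being disturbed by the others. The first ReLU gives $\sigma(W\mu)$ and $\sigma(-W\mu)$ disjoint supports, so the two signal patches climb separately.

The next lemma is a perturbed, single-patch form of the monotonicity of normalized margins (Lyu and Li, 2020). The perturbation it tolerates does not depend on $L$.

**Lemma 5.2.** *Let $r_0=b^2/8$ and $\omega_0=r_0^2/4$, and suppose $b^2L^2\ge16K\ge16$. Let $h,q$ be absolutely continuous on $[0,t_*]$, let $\alpha>0$ be continuous, and suppose that almost everywhere*

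$$\dot h=\alpha w+e,\qquad\dot q=\langle w,\dot h\rangle,\qquad\langle w,h\rangle=q,\qquad|q|\le K\|h\|.$$

*Write $R=\|h\|$, $R_0=R(0)>0$ and $\tau(t)=\int_0^t\alpha$. Assume that $|q(0)|\le b^2R_0/4$, that $\|w\|\ge bL$ whenever $\|h-h(0)\|\le bR_0/L$, and that*

$$\omega:=\int_0^{t_*}\frac{\|e\|^2}{\alpha(R_0+\tau)}\,dt\le\omega_0 .$$

*Then, on $[0,t_*]$:*

1. *$R\le2(R_0+K\tau)$, $\ E(t):=\int_0^t\alpha\|w\|^2\le6K(R_0+K\tau)$, and $\|w\|\ge r_0$ almost everywhere.*
2. *If $\tau>16KR_0/(bL)^2$, then $R\ge r_0(R_0+\tau)/2$ and $q\ge r_0R$.*

We combine this lemma with a bound on the ratios $g_i/g_k$, an idea from Chatterji and Long (2021) that Kou et al. also use.

**Proposition 5.3.** *On the events of Proposition 5.1 and Lemma A.1, every solution of (1) satisfies the following at time $T$.*

1. *$u_i\ge cB/K^2$ and $\|\sigma(W\xi_i)\|\ge cB/K^2$ for all $i$. In regime (B), $\mathcal L_S(W)\le C/(1+T)$.*
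2. *$\|WP\|_F\le CKB\sqrt{n/d}$.*
3. *If $s':=s\sqrt d/(n\|\mu\|)\le B\sqrt L$, then $\pm\psi(\pm W\mu)\ge c\gamma B/K^2$ for both signs.*

### 5.3 Key Technique 3: Smoothing by the Untouched Initialization

For a fresh noise patch,

$$\widehat W\xi=\widehat WP\xi+W(0)P^\perp\xi .$$

Given the data and $\xi$, the second term is an isotropic Gaussian vector independent of training. A fresh noise patch therefore sees the smoothed head $\bar\psi$. The signal and the training patches lie in the range of $P$, so they see the peaks of $\psi$ itself.

At $\lambda\asymp1$, and ignoring logarithms, the signal contributes $n\|\mu\|^2/d$ to the output and fresh noise contributes at most $\sqrt{n/(dL)}$. Comparing the two gives $nL\|\mu\|^4\gtrsim d$.

## 6 Conclusion and Future Work

Adding ordinary random ReLU layers turns the harmful overfitting of two-layer CNNs into benign overfitting. The network memorizes its training noise on narrow peaks, which fresh noise misses.

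The result has limits. The upper layers are fixed, the widths are large, and the step size is not explicit. The mechanism uses the absence of biases and the exact repetition of the signal patch. We do not prove that the power of $L$ is optimal. Finally, driving the loss to zero requires regime (B), because our bound on $g_i/g_k$ at large margins is $O(L^2\log L)$. Removing this factor and training the upper layers are natural next problems.

## Appendix A: Preliminary Lemmas

We use Gaussian concentration, Dudley's entropy bound, the VC uniform law and Gaussian covariance estimation in their standard forms (Vershynin, 2018).

Let $\beta=(1-2p_0)/4$. Set $\Lambda_*=1+\beta$ in regime (A) and $\Lambda_*=C_3\Lambda$ in regime (B), where $C_3\ge2$ is fixed in Appendix C. The constants $c,C$ do not depend on $C_3$ or $C_0$, and $C_0$ is chosen last. Note that $K^2\le C\iota$ and $\gamma\le1/(C_0\Gamma^2)$.

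**Lemma A.1.** *With probability at least $1-\delta/4$:*

1. *$d/2\le\|\xi_i\|^2\le2d$, $\ |\langle\xi_i,\mu\rangle|\le C\|\mu\|\sqrt\iota$, and $|\langle\xi_i,\xi_k\rangle|\le C\sqrt{d\iota}$ for $i\ne k$.*
2. *$\|W(0)P\|_F^2\le Cs^2n/d$, and $\|\sigma(W(0)x)\|\asymp s\|x\|/\sqrt d$ for $x\in\{\xi_1,\dots,\xi_n,\pm\mu\}$.*
3. *For each value of $\hat y$, the numbers $n_c$ of clean and $n_f$ of flipped samples satisfy $n_c\ge n/5$ and $\Lambda_*n_f\le(1-\beta)n_c$.*

*Proof.* Items 1 and 2 follow from Gaussian and Bernstein tail bounds and a union bound. Hoeffding's inequality gives $n_c\ge n/5$. In regime (A), $\mathbb En_f/\mathbb En_c\le2p_0=1-4\beta$, so it also gives $n_f\le(1-2\beta)n_c$. In regime (B), Bernstein's inequality gives $n_f\le pn+C\log(1/\delta)\le Cn/(C_0\Lambda)$. ∎

For $\theta\in[0,\pi/2]$, let $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. The map $\kappa$ is increasing and $1$-Lipschitz on $[0,1]$, with $\kappa(t)\ge t$ and $\kappa(1)=1$. Let $\nu$ be its $L$-fold iterate.

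**Lemma A.2.** *The function $\Delta(\theta)=\nu(\cos\theta)-\nu(0)$ satisfies $0\le\Delta(\theta)\le C\min\{L^{-2},L^{-3}\theta^{-1}\}$.*

*Proof.* Let $t_l=\arccos\kappa^{\circ l}(0)$. Then

$$\cos t_{l+1}-\cos t_l=\frac1\pi\int_0^{t_l}t\sin t\,dt\in[t_l^3/15,\ t_l^3].$$

The left side is at most $t_l(t_l-t_{l+1})$. Hence $t_{l+1}\le t_l-t_l^2/15$, and so $t_l\le15/l$. This gives $\Delta\le1-\cos t_L\le CL^{-2}$. For $j=\lceil15/\theta\rceil$ we have $t_j\le\theta$, so $\Delta(\theta)\le\cos t_{L+j}-\cos t_L\le jt_L^3$. ∎

## Appendix B: Analysis of the Random Head

### B.1 Uniform Propagation Estimates

Let $\mathbb S_+$ be the set of unit vectors in $\mathbb R^m$ with nonnegative entries. Define $J_0=I$, $J_l(h)=D(V_lH_{l-1}(h))V_lJ_{l-1}(h)$ and $J=J_L$. Then $H_l(h)=J_l(h)h$, and $J_l$ is invariant under positive scaling of $h$.

By Sauer's lemma, $M$ linear functionals on $\mathbb R^m$ have at most $(eM)^m$ positivity patterns. Hence $J_l$ takes at most $(eM)^{ml}$ values. Put $\zeta=M^{-1/5}$, which is smaller than any required inverse power of $m$ when $C_0$ is large.

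**Lemma B.1.** *With probability at least $1-\delta/8$, for all $h,h'\in\mathbb S_+$,*

$$\|J(h)^\top J(h)-I\|\le CL\zeta,\qquad|\langle H(h),H(h')\rangle-\nu(\langle h,h'\rangle)|\le CL\zeta,$$

$$\|J(h)-J(h')\|^2\le CL\big(\|h-h'\|+\sqrt{L\zeta}\big).$$

*Proof.* Condition on $V_1,\dots,V_{l-1}$. There are at most $(eM)^{2mL}$ subspaces of the form $\mathcal E=\operatorname{range}J_{l-1}(h)+\operatorname{range}J_{l-1}(h')$, each of dimension at most $2m$. Let $\mathsf g$ be standard Gaussian, and let $\mathbb E_M$ denote the empirical average in which $\mathsf g$ runs over the rows of $\sqrt{M/2}\,V_l$.

Put $\epsilon=C\sqrt{mL\log(M/\delta)/M}$. With probability at least $1-\delta/(8L)$, simultaneously for all these subspaces, $\mathbb E_M$ and $\mathbb E$ differ by at most $\epsilon$ on:

- indicators of Boolean combinations of four affine halfspaces with normals in $\mathcal E$, a class of VC dimension $O(m)$;
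- the functions $Z=\langle\mathsf g,v\rangle^2$ for unit $v\in\mathcal E$.

Let $A=\{\langle\mathsf g,x\rangle>0,\langle\mathsf g,x'\rangle>0\}$ with $x,x'\in\mathcal E$, and let $t=\epsilon^{-1/2}$. Integrating over level sets gives $|(\mathbb E_M-\mathbb E)\mathbf 1_A\min\{Z,t\}|\le t\epsilon$. The same holds without $\mathbf 1_A$. Therefore

$$\mathbb E_M(Z-t)_+\le\epsilon+t\epsilon+\mathbb E(Z-t)_+\le C\sqrt\epsilon .$$

Combining these bounds and polarizing, we get for all $x,x',v,v'\in\mathcal E$

$$\big|\langle D(V_lx)V_lv,D(V_lx')V_lv'\rangle-2\mathbb E[\mathbf 1_A\langle\mathsf g,v\rangle\langle\mathsf g,v'\rangle]\big|\le\zeta\|v\|\|v'\|.\tag2$$

For $x=x'\ne0$, the expectation term equals $\langle v,v'\rangle$. Induction over the layers gives the first claim, and the same bound for every $J_l$.

For $v=x$ and $v'=x'$, the expectation term equals $\|x\|\|x'\|\kappa(\cos\angle(x,x'))$. So the angles $\theta_l=\angle(H_l(h),H_l(h'))$ satisfy $|\cos\theta_l-\kappa(\cos\theta_{l-1})|\le C\zeta$. Since $\kappa$ is $1$-Lipschitz, the second claim follows. Since $\kappa(t)\ge t$, we also get $\theta_l\le C(\|h-h'\|+\sqrt{L\zeta})$.

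In general, $A$ is a halfspace with a wedge of angle $\angle(x,x')$ removed. In polar coordinates, the wedge contributes at most $C\angle(x,x')\|v\|\|v'\|$ to the expectation. Hence, for unit $v$,

$$\langle J_l(h)v,J_l(h')v\rangle\ge\langle J_{l-1}(h)v,J_{l-1}(h')v\rangle-C(\theta_{l-1}+\zeta).$$

Summing over $l$ and using the first claim gives the third. ∎

In the rest of Appendix B, we condition on $V_1,\dots,V_L$ satisfying Lemma B.1.

**Lemma B.2.** *Fix $h_0\in\mathbb S_+$, a constant $b'\in(0,1]$, and $t\ge0$. With probability at least $1-e^{-t^2}$ over $a$, every $h\in\mathbb S_+$ with $\|h-h_0\|\le b'/L$ satisfies*

$$\|(J(h)-J(h_0))^\top a\|\le C\sqrt{b'}(\sqrt m+t).$$

*Proof.* We bound the supremum of $\langle a,\cdot\rangle$ over the vectors $(J(h)-J(h_0))v$ with $\|v\|\le1$. By Lemma B.1, this set has radius at most $C\sqrt{b'}$.

For $\epsilon\ge\epsilon_0:=C(L^3\zeta)^{1/4}$, cover $h$ at scale $c\epsilon^2/L$ and $v$ at scale $c\epsilon/\sqrt{b'}$. This gives an $\epsilon$-net of size $(C\sqrt{b'}/\epsilon)^{3m}$. For smaller $\epsilon$, counting the values of $J$ gives a net of size $(eM)^{mL}(C/\epsilon)^m$.

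By Dudley's bound, the expected supremum is at most $C\sqrt{b'm}+C\epsilon_0\sqrt{mL\log M}\le C\sqrt{b'm}$. Gaussian concentration completes the proof. ∎

### B.2 Proof of Proposition 5.1

Since $m\ge C_0L^4d$, the exceptional events below have total probability at most $Cne^{-d}\le\delta/8$.

**Part 1.** Apply Lemma B.2 with $b'=1$ and $t=C\sqrt{m\log L}$ at every point $h_0$ of a $1/L$-net of $\mathbb S_+$. At these points $\|J(h_0)^\top a\|\le C\sqrt{m\log L}$ as well, because $J(h_0)$ has rank $m$ and norm at most $2$. On each linear piece, the gradient of $\psi$ is

$$Lm^{-1/2}D(z)J(\sigma(z))^\top a.\tag3$$

So $\psi$ is $CL\sqrt{\log L}$-Lipschitz.

Fix $h_*\in\mathbb S_+$. The Gaussian variable $\psi(h_*)$ has standard deviation at most $2L/\sqrt m$, so we may assume $|\psi(h_*)|\le1/L$. Lemmas A.2 and B.1 give $\|H(h)-H(h_*)\|\le C/L$ on $\mathbb S_+$. Thus $\psi(h)-\psi(h_*)$ has standard deviation at most $C/\sqrt m$.

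For $k\ge m/L$, the vectors in $\mathbb S_+$ with at most $k$ nonzero entries have an $L^{-3}$-net of size at most $L^{5k}$. Take a union bound over these nets and over $k$, and then use the Lipschitz bound. For a suitable $K=C\sqrt{\log L}$, this gives

$$|\psi(z)|\le\frac K2\|\sigma(z)\|\sqrt{\frac{\#\{k:z_k>0\}}m+\frac1L}\qquad\text{for all }z.\tag4$$

**Part 2.** By homogeneity, take $z_0\sim N(0,I_m)$, independent of the head. Outside an exceptional event, $\sqrt m/2\le R_0\le\sqrt m$ and the set $I_0=\{k:z_{0,k}\ge1\}$ has at least $m/8$ elements. Given $z_0$, the standard deviation of $\psi(z_0)$ is at most $2LR_0/\sqrt m$, which gives the first claim.

Let $h_0=\sigma(z_0)/R_0$. By Lemma B.1, $J(h_0)^\top a$ is within $CL\zeta\sqrt m$ of a standard Gaussian vector independent of $z_0$. That vector has norm at least $\sqrt m/3$ on $I_0$. By a union bound, it has norm at most $C\sqrt{m\log L}/L$ on every set of at most $m/L^2$ coordinates.

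If $\|\sigma(z)-\sigma(z_0)\|\le bR_0/L$, at most $m/L^2$ coordinates of $I_0$ have $z_k\le0$. Hence $\|D(z)J(h_0)^\top a\|\ge\sqrt m/4$.

Every $v\in\partial\psi(z)$ is a convex combination of gradients (3) at points $z'$ arbitrarily close to $z$. For these points $D(z)D(z')=D(z)$, and $\sigma(z')/\|\sigma(z')\|$ is within $3b/L$ of $h_0$. Lemma B.2 with $b'=3b$ and $t=\sqrt m$ gives $\|D(z)v\|\ge L(1/4-C\sqrt b)$. This is at least $bL$ for a small constant $b$.

**Part 3.** By homogeneity, assume $\|z\|+\rho=1$. Let $X=\sigma(z+\rho G)$, so that $\mathbb E\|X\|^2\le1$. Let $\bar\pi=m^{-1}\sum_k\mathbb P(X_k>0)$. By (4) and Cauchy–Schwarz,

$$|\bar\psi(z,\rho)|\le K\sqrt{\bar\pi+1/L}.\tag5$$

This proves both claims when $\bar\pi<1/L$. Assume $\bar\pi\ge1/L$, and let $X'$ be an independent copy of $X$.

Gaussian integration by parts and Cauchy–Schwarz give $\operatorname{Var}X_k\ge\rho^2\mathbb P(X_k>0)^2/m$. Thus $\mathbb E\|X-X'\|^2\ge2\rho^2\bar\pi^2$. Both $\|X\|$ and $\|X-X'\|$ concentrate at scale $\rho/\sqrt m$. With probability at least $1-L^{-2}$, therefore,

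$$\|X-X'\|\ge\rho\bar\pi,\qquad\big|\|X\|-\|X'\|\big|\le\rho\bar\pi/2,\qquad\|X\|,\|X'\|\le2.$$

Since $\|X-X'\|^2\le(\|X\|-\|X'\|)^2+\|X\|\|X'\|\angle(X,X')^2$, these inequalities imply $\angle(X,X')\ge\rho\bar\pi/4$. Apply the second bound of Lemma A.2 on this event. On its complement, apply the first bound and Cauchy–Schwarz. We obtain

$$\mathbb E\big[\|X\|\|X'\|\Delta(\angle(X,X'))\big]\le\frac C{L^3\rho\bar\pi}.\tag6$$

Let $H_*=\mathbb EH(\sigma(G))/\mathbb E\|\sigma(G)\|$, which does not depend on $z$, $\rho$ or $a$. Expand $\|\mathbb EH(X)-(\mathbb E\|X\|)H_*\|^2$ using independent copies and Lemma B.1. The terms containing $\nu(0)$ cancel exactly. The remaining cross term is nonpositive because $\Delta\ge0$. The two diagonal terms are bounded by (6), applied at $(z,\rho)$ and at $(0,1)$. Since $L\zeta\le L^{-3}$,

$$\big\|\mathbb EH(X)-(\mathbb E\|X\|)H_*\big\|^2\le\frac C{L^3\rho\bar\pi}.$$

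Now use the randomness of $a$. Since $\|H_*\|\le2$, we may assume $Lm^{-1/2}|\langle a,H_*\rangle|\le1/L$. Take an $L^{-3}$-net of $\{\|z\|+\rho=1,\ \rho\ge1/L\}$ of size $L^{Cm}$. A Gaussian union bound gives, at each net point with $\bar\pi\ge1/L$,

$$|\bar\psi(z,\rho)|\le CK/\sqrt{L\rho\bar\pi}.\tag7$$

The geometric mean of (5) and (7) is at most $CK(L\rho)^{-1/4}$. If $\rho\ge1/3$, at least half the coordinates satisfy $|z_k|\le3\rho/\sqrt m$. Then $\bar\pi\ge c$, and (7) gives $CK/\sqrt L$.

Passing from the net to all points with $\rho\ge1/L$ costs $CK/L^2$, by part 1. For $\rho<1/L$, part 1 gives $|\bar\psi|\le K\le K(L\rho)^{-1/4}$. ∎

## Appendix C: Analysis of the Training Dynamics

### C.1 Proof of Lemma 5.2

Let $N(t)=\int_0^t\|e\|^2/\alpha$. Since $\tau$ increases, $N\le\omega_0(R_0+\tau)$. By Cauchy–Schwarz,

$$\int_0^t\|e\|\le\sqrt{\tau N}\le\frac{r_0}2(R_0+\tau).\tag8$$

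Expanding $\|e\|^2=\|\dot h-\alpha w\|^2$ gives

$$\dot q=\tfrac12\big(\alpha\|w\|^2+\|\dot h\|^2/\alpha-\dot N\big)\ge\max\big\{\tfrac12\alpha\|w\|^2,\ \|w\|\|\dot h\|\big\}-\tfrac12\dot N.\tag9$$

Where $R>0$, put $r=q/R$. Then $\dot R=\alpha r+\langle h,e\rangle/R$. As $r\le K$, inequality (8) gives the upper bound on $R$. By (9), $E\le2(q-q(0))+N$, which gives the bound on $E$.

**First stage.** Let $t_1$ be the first time at which $\|h-h(0)\|=bR_0/L$. Until then, $R_0/2\le R\le2R_0$ and $\|w\|\ge bL\ge r_0$. By (9),

$$2KR_0\ge q\ge q(0)+\tfrac12b^2L^2\tau-\tfrac12\omega_0(R_0+\tau).$$

Hence $\tau\le16KR_0/(bL)^2\le R_0$ throughout this stage. If $t_1$ does not exist, we are done. Otherwise the other bound in (9) gives

$$q(t_1)\ge q(0)+b^2R_0-\omega_0R_0\ge b^2R_0/2,$$

so $r(t_1)\ge2r_0$.

**Second stage.** As long as $r\ge r_0$ after $t_1$, inequality (8) gives

$$R\ge\frac{R_0}2+r_0(\tau-R_0)-\frac{r_0}2(R_0+\tau)\ge\frac{r_0}2(R_0+\tau).$$

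The vector $w^\perp=w-rh/R$ is orthogonal to $h$. Therefore

$$\dot r=\frac{\langle w^\perp,\dot h\rangle}R=\frac{\alpha\|w^\perp\|^2+\langle w^\perp,e\rangle}R\ge-\frac{\|e\|^2}{4\alpha R}.$$

So $r$ decreases by at most $\omega_0/(2r_0)=r_0/8$ in total, and never falls to $r_0$. Finally, $\|w\|\ge r\ge r_0$ in this stage. ∎

### C.2 Proof of Proposition 5.3

**Reduction to Lemma 5.2.** The head is linear on each of finitely many closed cones with nonempty interior that cover $\mathbb R^m$. The set $\partial\psi(z)$ is the convex hull of the gradients of the cones containing $z$. Hence every $v\in\partial\psi(z)$ satisfies $\langle v,z\rangle=\psi(z)$, and $v_k=0$ if $z_k<0$.

An absolutely continuous function has derivative zero almost everywhere on its zero set. Apply this fact to each coordinate of an absolutely continuous path $z(t)$, and to the difference between $\psi(z(t))$ and each linear piece. For almost every $t$, we obtain $\dot z_k=0$ wherever $z_k=0$, and

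$$\tfrac d{dt}\sigma(z)=D(z)\dot z,\qquad\tfrac d{dt}\psi(z)=\langle D(z)v,\dot z\rangle\quad\text{for all }v\in\partial\psi(z).$$

Set $z_i=W\xi_i$, $z_\pm=\pm W\mu/\gamma$, $y_\pm=\pm1$ and $\alpha_i=g_i\|\xi_i\|^2/d$. For $j\in\{1,\dots,n,+,-\}$, set

$$h_j=\sigma(z_j),\qquad q_j=y_j\psi(z_j),\qquad w_j=y_jD(z_j)v_j .$$

Let $F_i=\alpha_iy_iv_i$ and $F_0=\alpha_+v_++\alpha_-v_-$. Equation (1) gives $\dot z_i=F_i+e_i$ and $\dot z_\pm=\pm(F_0+e_0)$, where

$$e_i=\sum_{k\in[n]\setminus\{i\}}\frac{\langle\xi_k,\xi_i\rangle}{\|\xi_k\|^2}F_k+\frac nd\langle\mu,\xi_i\rangle F_0,\qquad e_0=\frac1\gamma\sum_{k=1}^n\frac{\langle\xi_k,\mu\rangle}{\|\xi_k\|^2}F_k .$$

Because $z_-=-z_+$, we have $D(z_\pm)v_\mp=0$. Consequently

$$\dot h_i=\alpha_iw_i+D(z_i)e_i,\qquad\dot h_\pm=\alpha_\pm w_\pm\pm D(z_\pm)e_0 .$$

By Proposition 5.1, each of these $n+2$ systems satisfies the hypotheses of Lemma 5.2, except possibly $\alpha_j>0$ and $\omega_j\le\omega_0$. We attach the index $j$ to the quantities of that lemma. Lemma A.1 gives $R_i(0)\asymp s$ and $R_\pm(0)\asymp s'$. The margins are

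$$u_i=q_i+\gamma y_i\hat y_iq_{\hat y_i}.\tag{10}$$

**The continuity argument.** Let $t_*\le T$ be maximal such that, on $[0,t_*]$,

$$\max_ig_i\le\Lambda_*\min_ig_i\qquad\text{and}\qquad\omega_j\le\omega_0\ \text{ for all }j.\tag{11}$$

Both inequalities are strict at time $0$, since $|u_i(0)|\le Cs$. By Lemma A.1(3), the first inequality implies

$$\alpha_\pm\ge\frac\beta n\sum_{i:\,y_i=\hat y_i=\pm1}g_i\ge\frac\beta5\min_ig_i .\tag{12}$$

Also $\alpha_j\le2\max_ig_i$. Thus $0<\alpha_j\le C\Lambda_*\alpha_k$ for all $j,k$, and Lemma 5.2 applies on $[0,t_*]$. Steps 1 and 2 show that (11) is still strict at $t_*$, which forces $t_*=T$.

**Step 1: the perturbations.** Define

$$\varepsilon_1=n\sqrt{\iota/d},\qquad\varepsilon_2=n\|\mu\|\sqrt\iota/d,\qquad\varepsilon_3=\sqrt\iota/\|\mu\|.$$

Then $\varepsilon_2\le\varepsilon_1\le C_0^{-1/2}$ and $\varepsilon_2\varepsilon_3\le\varepsilon_1$. With $\bar F=n^{-1}\sum_{i=1}^n\|F_i\|$, Lemma A.1 gives

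$$\|e_i\|\le C(\varepsilon_1\bar F+\varepsilon_2\|F_0\|),\qquad\|e_0\|\le C\varepsilon_3\bar F .$$

Let $X=n^{-1}\sum_i\alpha_i\|w_i\|$ and $Y=\alpha_+\|w_+\|+\alpha_-\|w_-\|$. The vector $F_i$ equals $\alpha_iw_i$ on the positive coordinates of $z_i$, zero on the negative ones, and $-e_i$ on the zero ones. Hence $\|F_i\|\le\alpha_i\|w_i\|+\|e_i\|$. In the same way, $\|F_0\|\le Y+\|e_0\|$. Substituting and absorbing the small terms gives $\bar F\le2X+C\varepsilon_2Y$, and then

$$\|e_i\|\le C(\varepsilon_1X+\varepsilon_2Y),\qquad\|e_0\|\le C(\varepsilon_3X+\varepsilon_1Y).\tag{13}$$

For every $j$, Jensen's inequality gives

$$X^2/\alpha_j\le C\Lambda_*n^{-1}\textstyle\sum_i\dot E_i,\qquad Y^2/\alpha_j\le C\Lambda_*(\dot E_++\dot E_-).$$

Lemma 5.2 gives $E_k\le CK^2\Lambda_*(R_k(0)+\tau_j)$ for all $j,k$. Integrating by parts against the decreasing function $1/(R_j(0)+\tau_j)$, and using $\tau_j\le2T$, we get

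$$\int_0^{t_*}\frac{\dot E_k\,dt}{R_j(0)+\tau_j}\le CK^2\Lambda_*\Big[\frac{R_k(0)}{R_j(0)}+\log\Big(1+\frac T{R_j(0)}\Big)\Big].$$

Since $s'\ge s/\sqrt n$, each logarithm is at most $C\iota$. Also $\varepsilon_2^2s'/s\le\varepsilon_1^2$. Therefore

$$\omega_i\le CK^2\Lambda_*^2\varepsilon_1^2\iota\le\frac{CC_3^2}{C_0},\qquad\omega_\pm\le\frac{CC_3^2}{C_0}+\frac{CC_3^2\Gamma}{\|\mu\|^2}\Big[\frac s{s'}+\log\Big(1+\frac T{s'}\Big)\Big].$$

Condition 4.1(3) leaves two cases.

- If $\|\mu\|\ge C_0\Gamma$, bound the bracket by $n\|\mu\|/\sqrt d+C\iota$.
- If $\|\mu\|\ge C_0\Gamma nT/(s\sqrt d)$, use $s\le T$ to bound it by $2T/s'=2nT\|\mu\|/(s\sqrt d)$.

In both cases $\omega_\pm\le CC_3^2/C_0$. So $\omega_j<\omega_0$ for all $j$.

**Step 2: the ratio of the loss derivatives.** We have $\gamma s'\le s\sqrt\gamma$. Lemma 5.2 and (10) thus give

$$\gamma|q_\pm|\le CK\gamma(s'+K\Lambda_*\tau_i)\le\frac{CC_3}{\sqrt{C_0}}(s+\tau_i),\qquad|u_i|\le CK(s+K\tau_i).\tag{14}$$

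In regime (A), it follows that $|u_i|\le C/C_0$. Hence $g_i/g_k<1+\beta$.

In regime (B), differentiate (10). Using (13), $\|w_j\|\le KL$ and $\gamma\varepsilon_3=\varepsilon_2$, we obtain

$$\big|\dot u_i-\alpha_i\|w_i\|^2\big|\le CK^2L^2(\varepsilon_1+\gamma)\max_kg_k\le\frac{CC_3}{\sqrt{C_0}}\,g_i .$$

Since $r_0\le\|w_i\|\le KL$, this gives $cg_i\le\dot u_i\le C\Lambda g_i$. In particular $u_i\ge-1$, so $e^{u_i}g_i\in[1/4,1]$. The derivative of $1/g_i=1+e^{u_i}$ therefore lies in $[c,C\Lambda]$, and

$$c(1+t)\le1/g_i\le C\Lambda(1+t).\tag{15}$$

Thus $g_i/g_k\le C\Lambda$. Choose $C_3$ larger than this constant $C$. This proves $t_*=T$.

**Step 3: the values of $\tau_j$.** We claim that, for all $j$,

$$cB/K^2\le\tau_j(T)\le CB.\tag{16}$$

The upper bound follows from $T\le1$ in regime (A), and from (15) in regime (B). For the lower bound, (14) gives $\dot\tau_i\ge c\exp(-CK^2\tau_i)$. Integration yields $\exp(CK^2\tau_i(T))\ge1+cT$, which proves the claim for $i\in[n]$. For $j=\pm$, integrate the first inequality in (12).

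**Step 4: conclusion.** Since $R_i(0)\le CB$ and $L$ is large, (16) shows that Lemma 5.2(2) applies to every noise patch at time $T$. So $R_i$ and $q_i$ are at least $c(s+\tau_i)$. By (14), the same holds for $u_i$. In regime (B), (15) and $u_i\ge0$ give $\log(1+e^{-u_i})\le2g_i\le C/(1+T)$. This proves part 1.

If $s'\le B\sqrt L$, Lemma 5.2(2) also applies to the signal patches. Then $\pm\psi(\pm W\mu)=\gamma q_\pm\ge c\gamma B/K^2$, which is part 3.

Finally, $\dot W=\dot WP$. Homogeneity and (14) give

$$\frac12\frac d{dt}\|WP\|_F^2=\frac1d\sum_ig_iu_i\le\frac{CK}d\sum_i(s+K\tau_i)\dot\tau_i .$$

Integrate, and use (16), $s\le B$ and Lemma A.1(2). This gives part 2. ∎

### C.3 From the Flow to Gradient Descent

**Lemma C.1.** *There is $\eta_0>0$ such that, for each $\eta\le\eta_0$, the following holds with probability at least $1-3\delta/4$. The events of Lemma A.1 and Proposition 5.1 occur, and $\widehat W$ satisfies the conclusions of Proposition 5.3 with each bound weakened by a factor of $2$.*

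*Proof.* Fix a realization in the two events. The right side of (1) is a bounded, upper semicontinuous set-valued map with compact convex values. The linearly interpolated Euler paths are therefore uniformly Lipschitz.

Along any sequence $\eta\to0$, a subsequence of these paths converges uniformly and its derivatives converge weakly. By Mazur's lemma and upper semicontinuity, the limit solves (1) (Aubin and Cellina, 1984, Chapters 1–2).

Proposition 5.3 holds for every solution, and it bounds continuous functions of $W(T)$ by positive numbers. Hence the weakened bounds hold for all sufficiently small $\eta$. By dominated convergence, the probability that the two events occur and the weakened bounds fail tends to zero with $\eta$. Choose $\eta_0$ so that it is at most $\delta/4$ for all $\eta\le\eta_0$. ∎

## Appendix D: Test Error Analysis

### D.1 Test Error Upper Bound

*Proof of Theorem 4.2.* Put $U=B\sqrt{n\log L/d}$, so that $s=\lambda U$. Parts 1 and 4 follow from Lemma C.1 and $\|\sigma(W(0)\xi_i)\|\le Cs$.

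**The signal patch.** The hypothesis of part 3 implies $nL\|\mu\|^4\ge C_1\lambda^2d\log^4L$, because $\chi\ge\lambda$. So in both parts 2 and 3,

$$s'=\frac{\lambda B\sqrt{\log L}}{\sqrt n\|\mu\|}\le B\sqrt L\,\frac{\|\mu\|}{\sqrt d}\le B\sqrt L .$$

Lemma C.1 then gives, for both values of $\hat y$,

$$\hat y\,\psi(\hat y\widehat W\mu)\ge\frac{c\gamma B}{K^2}\ge\frac{cU}{K^3}\sqrt{\frac{n\|\mu\|^4}d}.\tag{17}$$

**The noise patch.** For a fresh $\xi$, let $z=\widehat WP\xi$ and $\rho=s\|P^\perp\xi\|/\sqrt d$. The matrix $\widehat WP$ is a function of the training data, the head and $W(0)P$. Conditionally on these and on $\xi$, the vector $\widehat W\xi=z+W(0)P^\perp\xi$ has the law of $z+\rho G$.

Whenever the head is $KL$-Lipschitz, Gaussian concentration shows that

$$|\psi(\widehat W\xi)-\bar\psi(z,\rho)|\le K\rho/\sqrt L\tag{18}$$

fails with conditional probability at most $2e^{-m/(2L^3)}$. Apply Fubini's theorem and Markov's inequality. Outside a further event of probability $\delta/4$, the probability over $\xi$ that (18) fails is at most $8\delta^{-1}e^{-m/(2L^3)}\le e^{-d}$.

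In part 2, set $\chi=\lambda$. This is at most $\sqrt d$ because $s\le B$. Since $\|\widehat WP\|_F\le CU$, Gaussian tail bounds give

$$\mathbb P_\xi(\|z\|>\chi U/2)\le2e^{-c\chi^2},\qquad\mathbb P_\xi(\rho\notin[s/2,2s])\le e^{-cd}.$$

Outside these three events, which have total probability at most $4e^{-c\chi^2}$, Proposition 5.1(3) and (18) give

$$|\psi(\widehat W\xi)|\le\begin{cases}CKU\lambda L^{-1/2}&\text{in part 2, where }\|z\|\le\rho,\\ CKU\chi^{5/4}(\lambda L)^{-1/4}&\text{in part 3.}\end{cases}$$

Since $K^8\le C\log^4L$, each bound is smaller than the right side of (17) when $C_1$ is large. Thus $\mathbb P(\hat yf(\widehat W,x)\le0)\le4e^{-c\chi^2}$. The test error exceeds this probability by at most $p$. ∎

### D.2 Test Error Lower Bound for Two Layers

*Proof of Proposition 4.4.* We use the known fact that the odd part of a bias-free two-layer ReLU network is linear (see Basri et al., 2019). Explicitly, $\varphi(u)-\varphi(-u)=\langle v,u\rangle$ with $v=\sum_ka_kw_k$.

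Call $\xi$ *good* if $-\varphi(\mu)<\varphi(\xi)<-\varphi(-\mu)$. This says that both values of $\hat y$ are predicted correctly. If $\xi$ and $-\xi$ are both good, then $|\langle v,\xi\rangle|<\langle v,\mu\rangle$. That event has probability at most $1-2\Phi(-\|\mu\|/\sigma_p)$.

By symmetry, $\xi$ fails to be good with probability at least $\Phi(-\|\mu\|/\sigma_p)$. So $\mathbb P(\hat yf\le0)\ge\frac12\Phi(-\|\mu\|/\sigma_p)$. Finally, $\mathbb P(yf\le0)\ge p+(1-2p)\mathbb P(\hat yf\le0)$. ∎

*Proof of Corollary 4.5.* The lower bound is $0.1+0.4\,\Phi(-1)>0.16$. For the upper bound, use regime (A) with $\delta=1/n$, $T=1/(C_0\log L)$ and $s=n^{-1/4}$. Then $\Gamma=O(\log^2n)$ and $nT/(s\sqrt d)\le n^{-1/4}$. So Condition 4.1 holds for large $n$, with polynomial widths.

Moreover $\lambda^2=\Theta(n^{3/2}\log n)$, and hence $\lambda^2d\log^4L=O(n^{9/2}\log^5n)=o(nL)$. Parts 1 and 2 of Theorem 4.2 give the claim. ∎
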